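# Exchanging Existential Rules: Decidability and Undecidability of UCQ-Representability

Claude

*Autonomous unpublished manuscript*

## Abstract

In knowledge base exchange, a UCQ-representation is a target TBox that recovers, from the translation of any consistent source ABox, exactly the answers that the source TBox and the mapping give to unions of conjunctive queries. Its existence is known to be decidable for OWL 2 QL. We study the problem for source TBoxes made of existential rules and negative constraints, and for mappings made of source-to-target existential rules.

For every class of source rules with decidable conjunctive query entailment, we show how to decide whether there is a representation by linear, guarded, frontier-guarded or Datalog rules, and how to compute one. If the mapping has no joins, or the source rules have no existential variables, then an explicit finite set of rules is a representation as soon as any constant-free first-order theory is one. For several standard classes and mappings with boundedly many body atoms, we obtain tight bounds between PSpace and 2ExpTime. With joins in the mapping and unrestricted rules in the target, existence is undecidable already for the fixed source TBox $\{P\sqsubseteq\exists R\}$.

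## 1 Introduction

Systems that organize their information in different vocabularies are commonly connected by declarative mappings. In *data integration*, a mapping lets users query the sources through a global schema [Len02]. In *data exchange*, it is used to build a target database from a source database [FKMP05]. In *knowledge exchange*, the source also holds implicit information, given by rules or by a description logic TBox, and this information has to reach the target too [APR13, ABCRS12].

This paper is about translating the TBox itself. A *UCQ-representation* is a target TBox that is computed once and then serves for every consistent source ABox. The explicit data are translated by the mapping alone, and reasoning in the target restores the right answers to unions of conjunctive queries (UCQs). Arenas, Botoeva, Calvanese and Ryzhikov [ABCR13, ABCR16] proved that, for OWL 2 QL, both recognizing a representation and deciding whether one exists are NLogSpace-complete. Their analysis depends on the shape of OWL 2 QL inclusions. It covers neither conjunctions in the TBox, as in $\mathcal{EL}$ and Datalog, nor joins in the mapping, which are the norm in data exchange.

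We study representability when TBoxes and mappings consist of *existential rules*, also called tuple-generating dependencies. We show that three features together make the problem undecidable: *(i)* existential variables in the source rules, *(ii)* joins in the mapping, and *(iii)* unrestricted rules in the target. Giving up any one of them restores decidability, provided that query entailment under the source rules is decidable. For *(iii)*, it is enough to ask for target rules that are linear, guarded, frontier-guarded or Datalog. The algorithms use the source reasoner as a black box, so they apply to all decidable classes of source rules at once.

Section 2 fixes notation, and Section 3 defines the exchange problems. Section 4 summarizes the results and relates them to earlier work. Section 5 treats arbitrary target theories, Section 6 guarded and Datalog targets, and Section 7 undecidability. Section 8 lists open questions. Full proofs are in the appendix.

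## 2 Preliminaries

A *signature* is a finite set of predicates of positive arity. An *instance* is a set of atoms, and $\mathrm{dom}(I)$ is the set of terms of $I$. We identify conjunctions of atoms with finite instances. We write $I\to_X J$ if some homomorphism from $I$ to $J$ fixes the terms in $X$. Homomorphisms need not fix any other term.

An *ABox* is a finite, possibly empty, instance whose terms are constants. An *extended ABox* may also contain labeled nulls, which are read existentially. We do not make the unique name assumption.

A *rule* has the form $\varphi(\vec x,\vec y)\to\exists\vec z\,\psi(\vec x,\vec z)$, where the *body* $\varphi$ and the *head* $\psi$ are non-empty conjunctions of constant-free atoms. The variables $\vec x$ that they share form the *frontier*. A rule is

- *full*, or *Datalog*, if $\vec z$ is empty;
- *linear* if its body is one atom;
- *guarded* if some body atom contains all body variables;
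- *frontier-guarded* if some body atom contains the frontier [BLMS11].

A *constraint* has the form $\varphi\to\bot$. A *TBox* is a finite set of rules and constraints. The inclusions of $\textit{DL-Lite}_{\mathcal R}$, the logic underlying OWL 2 QL, are linear rules or constraints.

### 2.1 Queries and the chase

Conjunctive queries (CQs) and UCQs may contain constants, so it suffices to consider Boolean queries.

A *trigger* on $I$ is a rule together with a homomorphism $h$ from its body to $I$. The corresponding *step* adds $h(\psi)$ to $I$, with fresh nulls for $\vec z$. A *descendant* of $I$ is the result of finitely many steps. The *chase* $\mathrm{Ch}_T(I)$ is the union of a sequence of steps in which every trigger for the rules of $T$ is eventually applied.

We use the following standard facts [FKMP05, CGK13]. The chase satisfies the rules of $T$. Every homomorphism from $I$ to a model of these rules extends to every descendant of $I$ and to the chase. An ABox $A$ is consistent with $T$ iff no constraint body maps into $\mathrm{Ch}_T(A)$, and then $\langle T,A\rangle\models q$ iff $\mathrm{Ch}_T(A)\models q$. Consistency passes from $A$ to its descendants and to every instance with a homomorphism to $A$.

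The *entailment problem* for a class of finite rule sets asks, given a set $T$ in the class, an ABox $A$ and a CQ $q$, whether $\mathrm{Ch}_T(A)\models q$. It is PSpace-complete for linear rules, ExpTime-complete for full rules (already for ground atoms $q$) and for sticky sets, and 2ExpTime-complete for guarded, frontier-guarded and weakly acyclic sets [CGL12, DEGV01, CGP12, CGK13, BMRT11]. A TBox belongs to a class if its rules do; its constraints are unrestricted.

## 3 Exchanging Existential Rules

### 3.1 An exchange framework for existential rules

Let $\Sigma_1$ and $\Sigma_2$ be disjoint signatures. A *mapping*, or *GLAV mapping*, is a finite set $M$ of rules with bodies over $\Sigma_1$ and heads over $\Sigma_2$. It is *LAV* if its rules are linear, and *GAV* if they are full. Its *width* $b$ is the largest number of atoms in a body.

Each trigger for $M$ on a source instance $I$ produces a *block*, which is the instantiated head with nulls of its own. The *translation* $M(I)$ is the union of these blocks.

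Fix a TBox $T_1$ over $\Sigma_1$. We regard every finite source instance as an ABox by treating its terms as constants, and call it *consistent* if it is consistent with $T_1$. For consistent $A$, the UCQs over $\Sigma_2$ entailed by $\langle T_1\cup M,A\rangle$ are those true in
$$F(A)=M(\mathrm{Ch}_{T_1}(A)).$$

A *target theory* is a possibly infinite set of constant-free first-order sentences that uses no predicate of $\Sigma_1$. Its predicates outside $\Sigma_2$ are *auxiliary*. A target theory $T_2$ is a *UCQ-representation* of $T_1$ under $M$ if, for every consistent ABox $A$ over $\Sigma_1$ and every UCQ $q$ over $\Sigma_2$,
$$\langle T_1\cup M,A\rangle\models q\quad\Longleftrightarrow\quad\langle T_2,M(A)\rangle\models q.\tag{†}$$
We call $T_2$ *complete* if the implication from left to right always holds, and *sound* if the converse always holds. Any set of consequences of a sound theory is sound.

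In [ABCR13], the right-hand side of (†) is required of all target ABoxes that entail the target UCQs entailed by $\langle M,A\rangle$. The two formulations agree: each such ABox entails $M(A)$, and replacing the nulls of $M(A)$ by fresh constants gives such an ABox. Constraints in a sound target TBox are never violated on these translations, so we omit them.

**Example 3.1.** Let $T_1=\{\exists\mathit{supervises}.\mathit{Student}\sqsubseteq\mathit{Professor}\}$, and let $M$ consist of $\mathit{supervises}\sqsubseteq\mathit{advises}$, $\mathit{Student}\sqsubseteq\mathit{Learner}$ and $\mathit{Professor}\sqsubseteq\mathit{Staff}$. Then $T_2=\{\exists\mathit{advises}.\mathit{Learner}\sqsubseteq\mathit{Staff}\}$ is a representation.

Now add $\mathit{mentors}\sqsubseteq\mathit{advises}$ to $M$. The ABoxes $\{\mathit{supervises}(a,c),\mathit{Student}(c)\}$ and $\{\mathit{mentors}(a,c),\mathit{Student}(c)\}$ have the same translation, but only the first entails $\mathit{Staff}(a)$. Hence no representation exists. If we also add $\exists\mathit{mentors}\sqsubseteq\mathit{Staff}$ to $M$, then $T_2$ is a representation again.

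### 3.2 On the problem of computing representations

The *membership* problem asks whether a given $T_2$ is a representation of $T_1$ under $M$. The *non-emptiness* problem for a class of target theories asks, given $T_1$ and $M$, whether the class contains a representation. A target class named after a kind of rule consists of the finite sets of such rules over $\Sigma_2$.

| Source rules | Mapping | Target class | Non-emptiness |
|---|---|---|---|
| any class with decidable entailment | LAV | all target theories, or all rules | decidable |
| full | GLAV | all target theories, or all rules | decidable |
| any class with decidable entailment | GLAV | $\textit{DL-Lite}_{\mathcal R}$, linear, guarded, frontier-guarded, or full | decidable |
| $\{P\sqsubseteq\exists R\}$ | GAV | all rules, or any larger class | undecidable |

*Figure 1: Results on the existence of UCQ-representations.*

## 4 Contributions

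Figure 1 summarizes the main results. In each decidable case, a representation can be computed if there is one. Theorems 5.5 and 6.4 add tight complexity bounds. To our knowledge, representability had been decided only for $\textit{DL-Lite}_{\mathcal R}$ and its fragments [ABCRS12, ABCR13, ABCR16]. We do not subsume those results, which give a lower complexity for that logic and allow disjointness assertions in the mapping.

The positive results contrast with what is known about neighboring problems. Conservative extension is undecidable for linear rules [JLM22]. Monotonic determinacy is undecidable for monadic Datalog queries and UCQ views [BKOR20], and for CQs and CQ views under combinations of linear and frontier-one rules [BKMO24].

Representability behaves better because every stage of the source chase is itself a source ABox, and because the target theory reads and writes the same signature. It can therefore be checked one step at a time. That quantifying over all ABoxes simplifies the problem was observed for OWL 2 QL in [ABCR13]; the same principle underlies uniform containment of Datalog programs [Sag88].

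The main obstacle is that, with joins, one source step can create unboundedly many target atoms around the same null. This phenomenon is known from the composition of mappings [MH03, FKPT05]. We describe it by duplicating the relevant pieces of data, and bound the number of copies by a pigeonhole argument. Both ideas are close to the pattern and cloning technique for nested dependencies [KPSS14]. Here they serve to construct an unknown target theory.

The undecidability proof forces a choice of colors through unions in the mapping, as is done with views in [BKOR20]. Its new part is a finite set of existential rules that carries out a search by cases through arbitrarily large data.

## 5 Computing representations in arbitrary target languages

We first determine what every representation has to entail.

**Example 5.1.** Let $T_1=\{\mathit{Dept}\sqsubseteq\exists\mathit{head}\}$. Let $M$ copy $\mathit{Dept}$ and $\mathit{member}$ to primed predicates, and contain
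$$\mathit{member}(y,x)\wedge\mathit{head}(x,z)\to\mathit{reportsTo}(y,z).$$
One step gives a department a head, to whom all its members report. A complete theory must therefore entail, for every $n\ge1$,
$$\mathit{Dept}'(x)\wedge\bigwedge_{i\le n}\mathit{member}'(y^i,x)\to\exists z\bigwedge_{i\le n}\mathit{reportsTo}(y^i,z).$$

To generalize the example, we list the ways in which a mapping rule can use newly added atoms. A *variant* of a rule of $T_1$ is obtained by identifying some, possibly none, of its frontier variables.

Let $\rho=\varphi\to\exists\vec z\,\psi$ be a variant. A *petal* of $\rho$ is a triple $p=(\mu,U,\pi)$, where $\mu\in M$ has its variables renamed apart from $\rho$, $U$ is a non-empty subset of the body of $\mu$, and $\pi$ is a homomorphism from $U$ to $\psi$. We extend $\pi$ by the identity and put
$$\mathrm{stem}(p)=\pi(\mathrm{body}(\mu)\setminus U),\qquad\mathrm{tip}(p)=\pi(\mathrm{head}(\mu)).$$
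We require that the stem contain no variable of $\vec z$. Thus the stem is what $\mu$ needs from the old data, and the tip is what it produces. The body variables of $\mu$ that do not occur in $U$ are *private*, and its existential variables are *local*.

Let $\mathcal P$ be a non-empty set of petals of $\rho$. For $p\in\mathcal P$ and $i\ge1$, let $p^i$ be a copy of $p$ with fresh private and local variables. The copies with index $i$ form *layer* $i$. Put
$$S_n=\varphi\cup\bigcup_{p\in\mathcal P,\ i\le n}\mathrm{stem}(p^i),\qquad Q^i=\bigcup_{p\in\mathcal P}\mathrm{tip}(p^i),\qquad Q^{\le n}=\bigcup_{i\le n}Q^i .$$
The pair $(\rho,\mathcal P)$ is a *star* if $S_1$ is consistent. Every $S_n$ is then consistent, as it maps to $S_1$. The *existential terms* of $Q^{\le n}$ are its local variables and its variables from $\vec z$. Let $\sigma_n$ be the sentence
$$M(S_n)\to\exists\,Q^{\le n},$$
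in which the existential terms are quantified existentially and all other terms universally. The *canonical theory* $\mathrm{Can}$ consists of the sentences $\sigma_n$ for all stars and all $n\ge1$.

**Theorem 5.2.** *A target theory is complete iff it entails $\mathrm{Can}$. Hence $T_1$ has a UCQ-representation under $M$ iff $\mathrm{Can}$ is sound, and then $\mathrm{Can}$ is the logically weakest representation.*

Soundness can be checked one rule at a time.

**Proposition 5.3.** *A set of rules over $\Sigma_2$ is sound iff each of its rules is sound. Soundness of a rule is decidable in polynomial space with polynomial-size calls to an oracle for entailment under the rules of $T_1$.*

The number of layers matters only when a tip contains both a private variable and a variable of $\vec z$. This cannot happen if $M$ is LAV or the source rules are full. Let $\mathrm{Can}_1$ be the finite set of the sentences $\sigma_1$.

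**Theorem 5.4.** *Suppose that $M$ is LAV or that the rules of $T_1$ are full. Then some target theory is a UCQ-representation iff every sentence of $\mathrm{Can}_1$ is a sound rule, and in that case $\mathrm{Can}_1$ is a UCQ-representation. This condition is decidable for every source class with decidable entailment.*

*If $M$ is LAV and no variable is repeated in a body of $M$, then $\mathrm{Can}_1$ may be replaced by the sentences $M(\varphi)\to\exists M(\psi)$, one for each rule $\varphi\to\exists\vec z\,\psi$ of $T_1$ with $\varphi$ consistent and $M(\psi)\neq\emptyset$.*

The second part covers all positive $\textit{DL-Lite}_{\mathcal R}$ mappings. For them, either translating each axiom separately gives a representation, or no representation exists, even with infinitely many axioms and auxiliary predicates.

**Theorem 5.5.** *Under LAV mappings, non-emptiness for arbitrary target theories is PSpace-complete for linear source rules, ExpTime-complete for full and for sticky ones, and 2ExpTime-complete for guarded, frontier-guarded and weakly acyclic ones.*

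## 6 Computing guarded and Datalog representations

We now allow both joins in the mapping and existential variables in the source. A frontier-guarded chase attaches each new null to a single atom of its input, and so to boundedly many layers of a star. If there are enough layers, one of them is not involved in the witnesses for $\vec z$. The treatment of that layer can then be repeated for all others. This leads to a condition on only two layers.

Fix a star and put $D_n=M(S_n)$, so that $D_1\subseteq D_2$. Let $\theta$ be a partial map from the existential terms of $Q^2$ to $\mathrm{dom}(D_2)$, and apply it to $Q^2$. The existential terms on which $\theta$ is undefined are *loose*, and the other terms of $\theta(Q^2)$ are *anchors*. The *pieces* of $\theta(Q^2)$ are its connected components, where two atoms are adjacent if they share a loose term. We call $\theta$ a *folding* if

- **(F1)** $D_2\ne\emptyset$ and all anchors are in $\mathrm{dom}(D_2)$;
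- **(F2)** $\theta(z)\in\mathrm{dom}(D_1)$ for every $z\in\vec z$ on which $\theta$ is defined;
- **(F3)** a piece that contains a loose variable of $\vec z$ has all its anchors in $\mathrm{dom}(D_1)$.

Let $\mathrm{Rules}(\theta)$ contain the rule $D_2\to\exists\,\Pi$ for each piece $\Pi$, with the loose terms quantified existentially.

**Proposition 6.1.** *Let $\mathcal L$ be the class of frontier-guarded rules or the class of full rules. The following are equivalent.*

1. *Some finite set of $\mathcal L$-rules, possibly with auxiliary predicates, is a UCQ-representation.*
2. *Every star has a folding $\theta$ such that $\mathrm{Rules}(\theta)$ consists of sound $\mathcal L$-rules.*

*In that case the union of these sets $\mathrm{Rules}(\theta)$ is a UCQ-representation over $\Sigma_2$. Each of its rules has at most exponential size, and polynomial size for mappings of bounded width.*

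**Example 6.2.** In Example 5.1, $Q^2=\{\mathit{reportsTo}(y^2,z)\}$ and $\mathrm{dom}(D_1)=\{x,y^1\}$. Leaving $z$ loose violates (F3), and sending it to $x$ or $y^1$ gives an unsound rule. So there is no frontier-guarded representation, although the infinite theory $\mathrm{Can}$ is a representation.

For linear and guarded targets, the rules given by a folding have to be split further. This yields the main decidability result.

**Theorem 6.3.** *For every source class with decidable entailment, and for arbitrary GLAV mappings:*

1. *membership is decidable for finite sets of frontier-guarded rules over $\Sigma_2$, and for finite sets of full rules over $\Sigma_2$;*
2. *non-emptiness is decidable for each of the target classes of $\textit{DL-Lite}_{\mathcal R}$ inclusions, linear rules, guarded rules, frontier-guarded rules and full rules, and a representation in the class can be computed whenever one exists.*

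**Theorem 6.4.** *Fix $b\ge1$ and consider mappings of width at most $b$. With the same class of rules in the source and the target, non-emptiness is PSpace-complete for linear rules, ExpTime-complete for full rules, and 2ExpTime-complete for frontier-guarded rules.*

## 7 Representations by unrestricted rules

Unrestricted target rules can build a witness that depends on all layers of a star. This defeats the argument of Section 6, and in fact no algorithm exists.

**Theorem 7.1.** *Let $T_1=\{P\sqsubseteq\exists R\}$. The following two sets of GAV mappings, with predicates of arity at most three, are recursively inseparable:*

1. *those under which some finite set of rules over $\Sigma_2$ is a UCQ-representation of $T_1$;*
2. *those under which no target theory is a UCQ-representation of $T_1$.*

*Hence non-emptiness is undecidable for every target class that contains all finite sets of rules over $\Sigma_2$.*

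The proof starts from a sentence $\chi=\forall z\exists y\forall w\,\chi_0$. The mapping translates $\{P(y_1),\dots,P(y_n)\}$ into a clique, and the source axiom gives the elements of this clique a common successor. The same clique also arises from ABoxes that encode $n$-element structures. A model of $\chi$ has an encoding without a common successor, so a finite model rules out every representation.

If $\chi$ is unsatisfiable, a common successor can always be found by replacing a candidate with an element on which it fails. The number of replacements is bounded independently of $n$. Rules cannot branch on whether a candidate fails. We therefore add a predicate $\mathit{Sel}(r,s,t)$, meaning that $r$ is $s$ or $t$, which lets a rule select an element without revealing which one it is. With it, finitely many rules can perform the search in cliques of every size.

## 8 Conclusions

We have reduced UCQ-representability to query entailment in the source for LAV mappings, for Datalog sources, and for the main guarded and Datalog target languages. Without such restrictions, one OWL 2 QL axiom is enough for undecidability.

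Several questions remain. Under GLAV mappings, we have not settled sticky, weakly acyclic or general $\mathcal{EL}$ targets. We also lack tight bounds for guarded targets and for mappings of unbounded width. Finally, equality-generating dependencies and disjointness assertions in the mapping lie outside our framework.

## References

- [ABCRS12] M. Arenas, E. Botoeva, D. Calvanese, V. Ryzhikov, E. Sherkhonov. Exchanging description logic knowledge bases. *KR*, 2012.
- [ABCR13] M. Arenas, E. Botoeva, D. Calvanese, V. Ryzhikov. Exchanging OWL 2 QL knowledge bases. *IJCAI*, 2013. arXiv:1304.5810.
- [ABCR16] M. Arenas, E. Botoeva, D. Calvanese, V. Ryzhikov. Knowledge base exchange: The case of OWL 2 QL. *Artif. Intell.* 238:11–62, 2016.
- [APR13] M. Arenas, J. Pérez, J. Reutter. Data exchange beyond complete data. *J. ACM* 60(4), 2013.
- [BGG97] E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
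- [BKMO24] M. Benedikt, S. Kikot, J. Marti, P. Ostropolski-Nalewaja. Monotone rewritability and the analysis of queries, views, and rules. arXiv:2407.14907, 2024.
- [BKOR20] M. Benedikt, S. Kikot, P. Ostropolski-Nalewaja, M. Romero. On monotonic determinacy and rewritability for recursive queries and views. *PODS*, 2020.
- [BLMS11] J.-F. Baget, M. Leclère, M.-L. Mugnier, E. Salvat. On rules with existential variables: Walking the decidability line. *Artif. Intell.* 175, 2011.
- [BMRT11] J.-F. Baget, M.-L. Mugnier, S. Rudolph, M. Thomazo. Walking the complexity lines for generalized guarded existential rules. *IJCAI*, 2011.
- [CGK13] A. Calì, G. Gottlob, M. Kifer. Taming the infinite chase: Query answering under expressive relational constraints. *JAIR* 48, 2013.
- [CGL12] A. Calì, G. Gottlob, T. Lukasiewicz. A general Datalog-based framework for tractable query answering over ontologies. *J. Web Semantics* 14, 2012.
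- [CGP12] A. Calì, G. Gottlob, A. Pieris. Towards more expressive ontology languages: The query answering problem. *Artif. Intell.* 193, 2012.
- [DEGV01] E. Dantsin, T. Eiter, G. Gottlob, A. Voronkov. Complexity and expressive power of logic programming. *ACM Comput. Surv.* 33(3), 2001.
- [FKMP05] R. Fagin, P. Kolaitis, R. Miller, L. Popa. Data exchange: Semantics and query answering. *Theor. Comput. Sci.* 336(1), 2005.
- [FKPT05] R. Fagin, P. Kolaitis, L. Popa, W.-C. Tan. Composing schema mappings: Second-order dependencies to the rescue. *ACM TODS* 30(4), 2005.
- [JLM22] J. C. Jung, C. Lutz, J. Marcinkowski. Conservative extensions for existential rules. *KR*, 2022.
- [KPSS14] P. Kolaitis, R. Pichler, E. Sallinger, V. Savenkov. Nested dependencies: Structure and reasoning. *PODS*, 2014.
- [Len02] M. Lenzerini. Data integration: A theoretical perspective. *PODS*, 2002.
- [MH03] J. Madhavan, A. Halevy. Composing mappings among data sources. *VLDB*, 2003.
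- [Sag88] Y. Sagiv. Optimizing Datalog programs. In *Foundations of Deductive Databases and Logic Programming*, 1988.

## A Definitions and Preliminary Results

When an instance is viewed as a structure, terms that do not occur in it may be added as isolated elements. This does not affect the truth of rules.

In the block of a trigger $(\mu,h)$, we name the null for an existential variable $v$ by the triple $(\mu,h,v)$. Thus $I\subseteq I'$ implies $M(I)\subseteq M(I')$. A homomorphism $e:I\to I'$ of source instances extends to a map $\hat e$ that sends $(\mu,h,v)$ to $(\mu,e\circ h,v)$, and $\hat e$ maps $M(I)$ into $M(I')$. With the properties of the chase, this gives:

- **(A1)** If $A_0\subseteq A$, then $F(A_0)\to_{\mathrm{dom}(A_0)}F(A)$.
- **(A2)** Every finite subset of $F(A)$ lies in $M(A')$ for some descendant $A'$ of $A$.
- **(A3)** $M(A')\to_{\mathrm{dom}(A)}F(A)$ for every descendant $A'$ of $A$.

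A *realization* of a source ABox $A$ in a structure $J$ is a map $\nu$ from $\mathrm{dom}(A)\cup\mathrm{dom}(M(A))$ to $J$ that makes all atoms of $M(A)$ true. If $e:S\to A$ is a homomorphism, then $\nu\circ\hat e$ is a realization of $S$.

**Lemma A.1.** *Suppose that, for every step from a consistent $A$ to $A^+$, every realization of $A$ in a model of $T_2$ extends to a realization of $A^+$. Then $T_2$ is complete.*

**Proof.** Let $F(A)\models q$, and let $J$ be a model of $\langle T_2,M(A)\rangle$. Then $A$ has a realization in $J$ that agrees with the interpretation of constants. By (A2), $q$ holds in $M(A')$ for a descendant $A'$. Extending the realization step by step to $A'$ gives $J\models q$. ∎

We also need size estimates. Let $N$ be the size of $T_1$ and $M$. A petal is determined by choosing $\mu$ and, for each of its body atoms, either an atom of $\psi$ or none. So a variant has at most $|M|(|\psi|+1)^b$ petals. Hence $S_2$ and $Q^2$ have size $N^{O(b)}$, and $M(S_2)$ has size $N^{O(b^2)}$. Consistency is tested by one entailment call per constraint. In particular, for fixed $b$, the stars can be enumerated in polynomial space with polynomial-size entailment calls.

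## B Proofs in Section 5

### B.1 Proof of Theorem 5.2

Let $T_2$ be complete and fix a star. One step on $S_n$ adds $\psi$. Each copy $p^i$ with $i\le n$ then gives a trigger for $M$ whose block is an image of $\mathrm{tip}(p^i)$. Thus $Q^{\le n}\to_{\mathrm{dom}(S_n)}F(S_n)$. By completeness, $\langle T_2,M(S_n)\rangle$ entails the CQ $Q^{\le n}$, with the terms of $S_n$ as constants. Since $T_2$ is constant-free, $T_2\models\sigma_n$.

Conversely, let $T_2\models\mathrm{Can}$. We verify the hypothesis of Lemma A.1. Consider a step from a consistent $A$ to $A^+$ with homomorphism $h$, and a realization $\nu$ of $A$ in a model $J$ of $T_2$. Let $\rho=\varphi\to\exists\vec z\,\psi$ be the variant that identifies exactly the frontier variables identified by $h$. Extend $h$ by sending $\vec z$ to the fresh nulls. Then $h(\varphi)\subseteq A$, $A^+=A\cup h(\psi)$, and $h$ is injective on $\mathrm{dom}(\psi)$.

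Call a trigger $(\mu,g)$ for $M$ on $A^+$ *new* if it is not a trigger on $A$. For a new trigger, let $U$ be the non-empty set of body atoms that $g$ maps into $h(\psi)$, and let $\pi=h^{-1}\circ g$ on the variables of $U$. The other body atoms are mapped into $A$, which contains no term of $h(\vec z)$. So $(\mu,U,\pi)$ is a petal.

If no trigger is new, extend $\nu$ arbitrarily. Otherwise, let $n$ be the number of new triggers and $\mathcal P$ the set of their petals. For $p\in\mathcal P$, list all new triggers with petal $p$ as $g_{p,1},\dots,g_{p,n}$, allowing repetitions. Let $e$ agree with $h$ on $\varphi$ and act as $g_{p,i}$ on the private variables of $p^i$. Then $e$ is a homomorphism from $S_n$ to $A$, so $(\rho,\mathcal P)$ is a star.

Applying $\sigma_n$ to the realization $\nu\circ\hat e$ gives values $f$ for the existential terms that make $Q^{\le n}$ true. Extend $\nu$ by sending $h(z)$ to $f(z)$, or to any element if $z$ does not occur in $Q^{\le n}$. For each new trigger, choose one occurrence $g_{p,i}$ of it in the lists, and send the nulls of its block to the $f$-values of the local variables of $p^i$. Its block then has the same image as $\mathrm{tip}(p^i)$. We have obtained a realization of $A^+$.

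In particular, $\mathrm{Can}$ is complete. If some representation exists, it entails $\mathrm{Can}$, so $\mathrm{Can}$ is also sound. ∎

### B.2 Proof of Proposition 5.3

Let $\tau=\beta\to\exists\vec w\,\gamma$ be a rule over $\Sigma_2$. For a homomorphism $g:\beta\to H$, let $H^g$ be the result of the corresponding step. Say that $\tau$ *passes the test* if
$$H^g\to_{\mathrm{dom}(A)}F(A)$$
whenever $A$ is consistent with at most $b|\beta|$ atoms, $H$ is a union of at most $|\beta|$ blocks of $M(A)$, and $g:\beta\to H$ is a homomorphism.

**Lemma B.1.** *A set $T$ of rules over $\Sigma_2$ is sound iff all its rules pass the test.*

**Proof.** ($\Rightarrow$) Read as a CQ with constants from $A$, the instance $H^g$ is entailed by $\langle T,M(A)\rangle$. By soundness it holds in $F(A)$.

($\Leftarrow$) We first show that, for every consistent $A$, every rule of $T$ and every homomorphism $g$ from its body $\beta$ to $M(A)$,
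$$M(A)^g\to_{\mathrm{dom}(A)}F(A).\tag{1}$$
Choose at most $|\beta|$ triggers whose blocks cover $g(\beta)$. Let $H$ be the union of their blocks and $A_0\subseteq A$ the union of their body images. The test for $A_0$ and (A1) give $H^g\to_{\mathrm{dom}(A_0)}F(A)$. Extend this map by the identity. The other blocks contain only terms of $A$ and their own nulls, so they are fixed, and they lie in $M(A)\subseteq F(A)$. This proves (1).

Next we show that every descendant $I$ of $M(A)$ under $T$ satisfies $I\to_{\mathrm{dom}(A)}M(A')$ for some descendant $A'$ of $A$. We use induction on the number of steps, starting with $A'=A$. Given such a map $e$ and a further step $I^g$, we have
$$I^g\to_{\mathrm{dom}(A)}M(A')^{e\circ g}\to_{\mathrm{dom}(A')}F(A')$$
by (1). By (A2), the image lies in $M(A'')$ for a descendant $A''$ of $A'$.

A UCQ entailed by $\langle T,M(A)\rangle$ holds in some such $I$. By (A3), it holds in $F(A)$. ∎

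The first claim of the proposition follows. To run the test, enumerate $A$, $H$ and $g$ up to renaming, and put $X=\mathrm{dom}(A)$. A finite instance $I$ satisfies $I\to_XF(A)$ iff some source instance $A^*$ with at most $b|I|$ atoms satisfies
$$I\to_XM(A^*)\quad\text{and}\quad A^*\to_X\mathrm{Ch}_{T_1}(A).$$
For necessity, take the body images of at most $|I|$ triggers that cover the image of $I$. For sufficiency, compose the first map with the one induced by the second.

We enumerate the instances $A^*$. The first condition is checked by trying all choices of at most $|I|$ triggers, and the second is an entailment call. All objects involved have polynomial size. ∎

### B.3 Proof of Theorem 5.4

If $M$ is LAV, petals have no private variables. If the source rules are full, $\vec z$ is empty. In both cases, no tip contains both a private variable and a variable of $\vec z$.

We claim that $\sigma_1\models\sigma_n$ for each star. Let $\nu$ realize $S_n$ in a model of $\sigma_1$, and let $e_i:S_1\to S_n$ fix $\varphi$ and send layer 1 to layer $i$. Applying $\sigma_1$ to $\nu\circ\hat e_i$ gives values $f_i$ for the existential terms. Use $f_1$ for $\vec z$. For the local variables of $p^i$, use $f_i$ if the tip of $p$ contains no variable of $\vec z$. Otherwise the tip has no private variable, and we use $f_1$. This makes $Q^{\le n}$ true. Hence $\mathrm{Can}_1$ is equivalent to $\mathrm{Can}$.

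A sentence $\sigma_1$ can fail to be a rule in two ways, and each makes it unsound. First, a term of $S_1$ may occur in $Q^1$ but not in $M(S_1)$. Then $\sigma_1$ and $M(S_1)$ entail $Q^1$ with that term replaced by a fresh constant, and this CQ is false in $F(S_1)$. Second, $M(S_1)$ may be empty while all terms of $Q^1$ are existential. Then $\sigma_1$ entails a CQ that is false in $F(\emptyset)=\emptyset$. The first part now follows from Theorem 5.2 and Proposition 5.3.

For the second part, take a rule of $T_1$ as in the statement, together with all its petals. Then $S_1=\varphi$ and $Q^1$ is a copy of $M(\psi)$. So $\sigma_1$ is the sentence $M(\varphi)\to\exists M(\psi)$, in which $\vec z$ and the renamed nulls of $M(\psi)$ are existential.

Now consider any star of a variant of this rule, obtained by an identification $e$. Its stems are empty, and $\varphi$ is consistent because $e(\varphi)$ is. A homomorphism from an atom without repeated variables into $e(\psi)$ factors through $\psi$. Hence the tips of the star are $e$-images of blocks of $M(\psi)$. As a realization of $e(\varphi)$ induces one of $\varphi$, the sentence $M(\varphi)\to\exists M(\psi)$ entails $\sigma_1$ for this star too. ∎

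### B.4 Proof of Theorem 5.5

For $b=1$, the condition of Theorem 5.4 is checked in polynomial space with polynomial-size entailment calls, by Appendix A and Proposition 5.3. This gives the upper bounds.

For the lower bounds, take a rule set $T$, a non-empty ABox $A(\vec a)$ with constants $\vec a$, and a CQ $q(\vec a)$ with no other constants. With a new predicate $W$, put
$$T_1=T\cup\{W(\vec x)\to A(\vec x),\ \ W(\vec x)\to q(\vec x)\}.$$
Let $M$ copy every predicate other than $W$ to a primed one, and contain $W(\vec x)\to A'(\vec x)$. This mapping is LAV. The body $W(\vec x)$ repeats no variable and $W$ occurs in no head, so $T_1$ is in each of the listed classes that contains $T$. For full rules we take $q$ to be a ground atom.

**Lemma B.2.** *If $\mathrm{Ch}_T(A)\models q$, then the primed copy $T'$ of $T$ is a UCQ-representation of $T_1$ under $M$. Otherwise no representation exists.*

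**Proof.** For a source ABox $B$, let $B_0$ result from replacing each atom $W(\vec c)$ by $A(\vec c)$. Then $M(B)$ is the primed copy of $B_0$. If $\mathrm{Ch}_T(A)\models q$, the last rule of $T_1$ follows from the others. So $F(B)$ is homomorphically equivalent, fixing $\mathrm{dom}(B)$, to the primed copy of $\mathrm{Ch}_T(B_0)$, which is $\mathrm{Ch}_{T'}(M(B))$.

Conversely, $\{W(\vec a)\}$ and $A$ have the same translation, and $F(\{W(\vec a)\})\models q'$. If a representation exists, then $F(A)\models q'$, that is, $\mathrm{Ch}_T(A)\models q$. ∎

Thus entailment reduces in polynomial time to non-emptiness. ∎

## C Proofs in Section 6

### C.1 Folding lemmas

Fix a star, and put $m=b|\vec z|+1$.

**Lemma C.1.** *If $\theta$ is a folding, then $\mathrm{Rules}(\theta)\models\sigma_n$ for all $n$.*

**Proof.** Let $\nu$ realize $S_n$ in a model of $\mathrm{Rules}(\theta)$. For $i\le n$, let $e_i:S_2\to S_n$ fix $S_1$ and send layer 2 to layer $i$. The maps $\nu_i=\nu\circ\hat e_i$ realize $S_2$ and agree on $\mathrm{dom}(D_1)$.

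Use the rules to extend each $\nu_i$ to the loose terms, piece by piece, so that $\theta(Q^2)$ becomes true. By (F3), for a piece containing a loose variable of $\vec z$ we can use the same extension for all $i$.

For an existential term $t$ of $Q^2$, give the corresponding term of $Q^i$ the value $\nu_i(\theta(t))$, where $\theta(t)=t$ if $t$ is loose. For $t\in\vec z$ this value does not depend on $i$, by (F2) and the choice just made. So the assignment is well defined, and it makes every $Q^i$ true. ∎

**Lemma C.2.** *Let $T$ be a finite set of frontier-guarded (respectively, full) rules, possibly with auxiliary predicates. If $T\models\sigma_m$, then there is a folding $\theta$ such that $T\models\mathrm{Rules}(\theta)$ and these rules are frontier-guarded (respectively, full).*

**Proof.** Let $G=\mathrm{Ch}_T(D_m)$. Call the terms of $D_m$ *old* and the other terms of $G$ *new*. Since $T\models\sigma_m$, there is a homomorphism $f:Q^{\le m}\to G$ that fixes $\mathrm{dom}(S_m)$. In particular, $D_m\neq\emptyset$, and every term of $S_m$ occurring in $Q^{\le m}$ is old.

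If $T$ is full, there are no new terms. If $T$ is frontier-guarded, we assign a *home* in $D_m$ to every atom and every new term of $G$. An atom of $D_m$ is its own home. The atoms and nulls introduced by a step inherit the home of the image of a body atom containing the frontier. By induction on the steps:

**(H)** The old terms of an atom occur in its home, and its new terms have the same home as the atom.

For each $z\in\vec z$ occurring in $Q^{\le m}$, let $\alpha_z\in D_m$ be an atom containing $f(z)$ if $f(z)$ is old, and the home of $f(z)$ otherwise. Choose a trigger on $S_m$ whose block contains $\alpha_z$. Each chosen trigger uses at most $b$ atoms. So all their body images lie within $\varphi$ and the stems of at most $b|\vec z|$ layers. Let $k\le m$ be another layer.

Let $c:S_m\to S_2$ fix $\varphi$, send layer $k$ to layer 2, and send all other layers to layer 1. Then $\hat c$ maps $D_m$ into $D_2$, and $\hat c(\alpha_z)\in D_1$ for each $z$. Identify $Q^k$ with $Q^2$ by renaming the layer. For an existential term $t$ of $Q^k$, put $\theta(t)=\hat c(f(t))$ if $f(t)$ is old, and leave $t$ loose otherwise. Conditions (F1) and (F2) hold.

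The map $\hat c$ extends to a homomorphism from $G$ to $\mathrm{Ch}_T(D_2)$. Composing it with $f$ shows that $\theta(Q^2)$ maps into $\mathrm{Ch}_T(D_2)$ with all anchors fixed. Hence $T\models D_2\to\exists\,\Pi$ for every piece $\Pi$.

If $T$ is full, no term is loose. So (F3) is vacuous and the rules are full.

If $T$ is frontier-guarded, then by (H) the $f$-images of atoms that share a loose term have the same home. So for each piece there is an atom $\alpha\in D_m$ such that all anchors of the piece occur in $\hat c(\alpha)\in D_2$. Its rule is therefore frontier-guarded. If the piece contains a loose $z\in\vec z$, then $\alpha=\alpha_z$, which gives (F3). ∎

**Lemma C.3.** *Suppose that a finite set $T$ of linear (respectively, guarded) rules over $\Sigma_2$ entails a rule $D\to\exists\,\Pi$. Then $T$ entails a finite set of linear (respectively, guarded) rules over $\Sigma_2$, each with at most $|\Pi|$ head atoms, that entails $D\to\exists\,\Pi$.*

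**Proof.** We use the usual decomposition of the guarded chase [CGL12]. In the linear case, put $B_\alpha=\{\alpha\}$ for $\alpha\in D$.

In the guarded case, start with $D^*=D$, and let $B_\alpha$ denote the set of atoms of $D^*$ all of whose terms occur in $\alpha$. As long as some $\alpha\in D$ and some atom $\gamma\notin D^*$ over the terms of $\alpha$ satisfy $T\models B_\alpha\to\gamma$, add $\gamma$ to $D^*$ and record this guarded rule. The process terminates. From now on $B_\alpha$ refers to the final $D^*$.

Let $G$ be the union of the instances $\mathrm{Ch}_T(B_\alpha)$, with pairwise disjoint fresh nulls. It suffices, for $G$ to satisfy $T$, that each trigger lie within one of them. This is clear for linear rules. For a guarded trigger, let the image of the guard lie in $\mathrm{Ch}_T(B_\alpha)$, and let another atom $\gamma$ of the body image lie in $\mathrm{Ch}_T(B_{\alpha'})$ with $\alpha'\ne\alpha$. The terms of $\gamma$ belong to both chases, so they occur in both $\alpha$ and $\alpha'$. Thus $\gamma\in D^*$ by the closure for $\alpha'$, and so $\gamma\in B_\alpha$.

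Hence $\Pi\to_{\mathrm{dom}(D)}G$. Partition the image into sets $\Pi_\alpha\subseteq\mathrm{Ch}_T(B_\alpha)$. These sets share no fresh null. The rules $B_\alpha\to\exists\,\Pi_\alpha$ with $\Pi_\alpha\neq\emptyset$, together with the recorded rules, have the required properties. ∎

### C.2 Proof of Proposition 6.1

A representation as in (1) entails $\sigma_m$ for each star, by Theorem 5.2. Lemma C.2 gives a folding whose rules are in $\mathcal L$ and follow from the representation, so they are sound.

Conversely, given (2), the union of the sets $\mathrm{Rules}(\theta)$ is sound by Proposition 5.3. It is complete by Lemma C.1 and Theorem 5.2. The size bounds follow from Appendix A. ∎

### C.3 Proof of Theorem 6.3

*Membership.* Soundness is decidable by Proposition 5.3. By Theorem 5.2 and Lemmas C.1 and C.2, a frontier-guarded or full $T_2$ is complete iff it entails $\sigma_m$ for every star. There are finitely many stars, and they can be listed. Each check is a CQ entailment under $T_2$, which is decidable.

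*Non-emptiness.* For frontier-guarded and full targets, check condition (2) of Proposition 6.1.

For linear and guarded targets, let $\ell$ bound $|Q^2|$ for all stars. Up to renaming, there are finitely many rules of the class over $\Sigma_2$ with at most $\ell$ head atoms. Compute the set $T^*$ of the sound ones, which is sound by Proposition 5.3.

If the class contains a representation, then by Lemma C.2 it entails $\mathrm{Rules}(\theta)$ for some folding of each star. By Lemma C.3, so does $T^*$. By Lemma C.1 and Theorem 5.2, $T^*$ is then complete. So it suffices to test membership for $T^*$.

For $\textit{DL-Lite}_{\mathcal R}$, let $T^*$ be the set of all sound positive inclusions over $\Sigma_2$. It is finite and sound, and it contains every representation made of such inclusions. Again it suffices to test membership for $T^*$. ∎

### C.4 Proof of Theorem 6.4

The lower bounds follow from Lemma B.2, since $T'$ is in the class of $T$ and the mapping has width 1.

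For fixed $b$, stars and foldings have polynomial size. So condition (2) of Proposition 6.1 is checked in polynomial space with polynomial-size entailment calls. This settles full and frontier-guarded rules.

For linear targets, Lemmas C.1 and C.2 and the proof of Lemma C.3 give the following criterion. Each star must have a folding in which every piece has a homomorphic image, with anchors fixed, of the form $\bigcup_{\alpha\in D_2}\Pi_\alpha$. Here the terms of $\Pi_\alpha$ are terms of $\alpha$ or nulls of its own, and $\alpha\to\exists\,\Pi_\alpha$ is sound whenever $\Pi_\alpha\ne\emptyset$. This criterion is checked with the same resources. ∎

## D Proof of Theorem 7.1

Consider equality-free sentences $\chi=\forall z\exists y\forall w\,\chi_0(z,y,w)$, with $\chi_0$ quantifier-free over unary and binary predicates. They form a conservative reduction class [BGG97, Section 3.1]. Consequently, the unsatisfiable ones are recursively inseparable from the finitely satisfiable ones. Replacing each unary atom $U(t)$ by $U(t,t)$, we may assume that all predicates are binary.

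### D.1 The mapping

A *color* is a set consisting of predicates of $\chi$ and possibly an extra mark $*$. The color of a pair $(y,z)$ lists the predicates true of it, and the mark declares $y$ a witness for $z$. The source signature has $P$, $R$ and a binary predicate $C_c$ for each color $c$. We use these positive existential source formulas:

$$\begin{aligned}
Z(z)&:=\exists x\,R(x,z), & \mathit{Act}&:=\exists x\,P(x)\vee\exists z\,Z(z),\\
\mathit{Wit}(y,z)&:=\textstyle\bigvee_{c\ni *}C_c(y,z), & \mathit{Non}(y,z)&:=\textstyle\bigvee_{c\not\ni *}C_c(y,z),\\
\mathit{Col}(u,v)&:=\mathit{Wit}(u,v)\vee\mathit{Non}(u,v), & \mathit{Dom}(u)&:=P(u)\vee Z(u)\vee\mathit{Col}(u,u).
\end{aligned}$$

The positive existential sentence $\mathit{Err}$ says that one of the following holds:

- $\mathit{Act}$ is true and some pair has a color;
- some pair has two different colors;
- for some $z,y,w$, the nine ordered pairs formed from them have colors under which $(y,z)$ is marked and $\chi_0(z,y,w)$ is false.

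There are five target predicates. Each holds of a tuple iff all its entries satisfy $\mathit{Dom}$ and either $\mathit{Err}$ or the following condition is true.

| Atom | Condition |
|---|---|
| $E(u,v)$ | $\mathit{Act}\vee(\mathit{Col}(u,v)\wedge\mathit{Col}(v,u))$ |
| $V(y,z)$ | $Z(z)\vee\mathit{Non}(y,z)$ |
| $\mathit{Cand}(z)$ | $Z(z)\vee\mathit{Col}(z,z)$ |
| $\mathit{Imp}(z,r,y)$ | $Z(z)\vee\mathit{Non}(y,z)\vee\mathit{Wit}(r,z)$ |
| $\mathit{Sel}(r,s,t)$ | $r=s\vee r=t$ |

Putting these definitions into disjunctive normal form and eliminating equalities by substitution gives a GAV mapping $M$, computable from $\chi$. Informally, $\mathit{Cand}$ marks the candidates for a common $V$-successor, and $\mathit{Imp}(z,r,y)$ says that $V(r,z)$ implies $V(y,z)$. A *clique* is a set $K$ with $K\times K\subseteq E$.

### D.2 A finite model excludes every representation

Let $\chi$ have a model with domain $\{y_1,\dots,y_n\}$. For each $z$, choose $y(z)$ such that $\forall w\,\chi_0(z,y(z),w)$. Let $A'$ give each pair its color in this model, marking exactly the pairs $(y(z),z)$. Let $A=\{P(y_1),\dots,P(y_n)\}$.

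Neither ABox satisfies $\mathit{Err}$. The instance $M(A)$ contains only atoms for $E$ and $\mathit{Sel}$, and $M(A)\subseteq M(A')$. The CQ $\exists z\bigwedge_iV(y_i,z)$ holds in $F(A)$. It fails in $F(A')=M(A')$, where $V(y(z),z)$ is false for every $z$. A complete theory would entail it from $M(A)$, hence from $M(A')$, and so would be unsound.

### D.3 Unsatisfiability gives a finite representation

Let $\chi$ be unsatisfiable. There is $k\ge2$ such that no structure has elements $y_0,\dots,y_k$, distinct or not, with
$$\chi_0(y_i,y_{i+1},y_j)\quad\text{for all }i<k\text{ and }j\le k.\tag{2}$$
Otherwise, compactness would give an infinite sequence with this property, and its elements would induce a model of $\chi$.

Let $T_2$ consist of all rules over $\Sigma_2$, on a fixed set of $2k+2$ variables, that hold in every $F(A)$. This set is finite. It is sound because $F(A)$ is a model of $T_2$ and $M(A)$.

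Write $\mathit{In}(\vec t,\vec y)$ for $\mathit{Sel}(t_0,y_0,y_0)\wedge\bigwedge_{0<i<k}\mathit{Sel}(t_i,t_{i-1},y_i)$. It expresses that $t_{k-1}$ is one of $y_0,\dots,y_{k-1}$.

**Lemma D.1.** *Up to renaming, $T_2$ contains the following rules.*

- **(a)** $E(u,v)\to E(v,u)$; $\ \mathit{Cand}(z)\to E(z,z)$; $\ E(s,t)\to\mathit{Sel}(s,s,t)\wedge\mathit{Sel}(t,s,t)$; $\ V(y,z)\wedge E(r,r)\to\mathit{Imp}(z,r,y)$.
- **(b)** $\mathit{Sel}(r,s,t)\wedge\alpha[s]\wedge\alpha[t]\to\alpha[r]$, *for every target atom $\alpha[\cdot]$ with one distinguished position.*
- **(c)** $E(s,s)\to\exists z\,\mathit{Cand}(z)$.
- **(d)** $\mathit{Cand}(z)\wedge E(s,t)\to\exists r\,\big(\mathit{Sel}(r,z,s)\wedge\mathit{Cand}(r)\wedge E(r,t)\big)$.
- **(e)** $\mathit{Cand}(z)\wedge\mathit{Cand}(s)\wedge E(z,s)\wedge E(z,t)\to\exists r\,\big(\mathit{Sel}(r,s,t)\wedge\mathit{Cand}(r)\wedge\mathit{Imp}(z,r,s)\wedge\mathit{Imp}(z,r,t)\big)$.
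- **(f)** $\mathit{Imp}(z,r,s)\wedge\mathit{Imp}(z,s,y)\to\mathit{Imp}(z,r,y)$; $\ \mathit{Imp}(z,r,y)\wedge V(r,z)\to V(y,z)$.
- **(g)** $\mathit{Cand}(y_0)\wedge\bigwedge_{i,j\le k}E(y_i,y_j)\wedge\bigwedge_{i<k,\,j\le k}\mathit{Imp}(y_i,y_{i+1},y_j)\to\exists\vec t\,\big(\mathit{In}(\vec t,\vec y)\wedge\bigwedge_{j\le k}V(y_j,t_{k-1})\big)$.
- **(h)** $\mathit{In}(\vec t,\vec y)\wedge\bigwedge_{j\le k}V(y_j,t_{k-1})\wedge\bigwedge_{i<k}\mathit{Imp}(y_i,y_{i+1},y)\to V(y,t_{k-1})$.

**Proof.** Each rule has at most $2k+2$ variables. We check that it holds in $F(A)=M(B)$, where $B=\mathrm{Ch}_{T_1}(A)$. If $B\models\mathit{Err}$, then all target atoms over $\mathit{Dom}$ are true, and every rule holds.

Assume that $\mathit{Err}$ is false. Rules (a) and (b) follow from the definitions. Moreover, $V(y,z)$ and $\mathit{Wit}(y,z)$ exclude each other, and on $\mathit{Dom}$ the atom $\mathit{Imp}(z,r,y)$ is equivalent to $V(y,z)\vee\mathit{Wit}(r,z)$. This gives (f). In the body of (h), we have $t_{k-1}=y_i$ for some $i<k$. So $V(y_{i+1},y_i)$ holds, and (f) gives the head. Two cases remain for (c), (d), (e) and (g).

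*Case 1: $\mathit{Act}$ is true.* No pair has a color, and $Z\ne\emptyset$ because $B\models T_1$. Thus $\mathit{Cand}=Z$, and $\mathit{Dom}$ is a clique. For $z\in Z$, all atoms $V(y,z)$ and $\mathit{Imp}(z,r,y)$ over $\mathit{Dom}$ hold. Rule (c) is immediate. Take $r=z$ in (d), $r=s$ in (e), and all $t_i=y_0$ in (g).

*Case 2: $\mathit{Act}$ is false.* Now $\mathit{Cand}=\mathit{Dom}$, and every pair in $E$ has exactly one color. Take $z=s$ in (c) and $r=s$ in (d). In (e), take $r=t$ if $\mathit{Wit}(t,z)$ holds, and $r=s$ otherwise.

In (g), the colors define a structure on $\{y_0,\dots,y_k\}$. If all pairs $(y_{i+1},y_i)$ were marked, then (2) would hold, because $\mathit{Err}$ is false. So $V(y_{i+1},y_i)$ holds for some $i<k$, and (f) gives $V(y_j,y_i)$ for all $j$. Take $t_j=y_{\min(i,j)}$. ∎

**Lemma D.2.** *Let $K$ be a finite non-empty clique in a model of $T_2$. Then there is $z^*\in\mathit{Cand}$ such that $K\cup\{z^*\}$ is a clique and $V(y,z^*)$ holds for all $y\in K\cup\{z^*\}$.*

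**Proof.** We first find a candidate adjacent to all of $K$. Fix $s\in K$ and take $z\in\mathit{Cand}$ by (c). For each $t\in K$ in turn, apply (d) and replace $z$ by $r$. By (b), adjacency to the elements already treated is preserved, since $s$ is adjacent to them as well. Call the final element $y_0$. By (a), $K'=K\cup\{y_0\}$ is a clique.

Let $\overline K$ be the least superset of $K'$ that contains $r$ whenever $\mathit{Sel}(r,s,t)$ holds with $s,t\in\overline K$. By (b), an atom $\alpha[\cdot]$ with fixed parameters that holds on all of $K'$ holds on all of $\overline K$. Applying this to each position of $E$ in turn shows that $\overline K$ is a clique.

Given $y_i\in\overline K\cap\mathit{Cand}$, we construct $y_{i+1}\in\overline K\cap\mathit{Cand}$. Start with $s=y_i$. For each $t\in K'$ in turn, apply (e) with $z=y_i$ and replace $s$ by $r$. By the first rule of (f), $\mathit{Imp}(y_i,s,t)$ is maintained for all elements $t$ already treated. Call the final element $y_{i+1}$. Then $\mathit{Imp}(y_i,y_{i+1},y)$ holds for all $y\in K'$, and hence for all $y\in\overline K$.

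The elements $y_0,\dots,y_k$ satisfy the body of (g). Take $\vec t$ as in its head and put $z^*=t_{k-1}$. Then $z^*\in\overline K$, and $\mathit{Cand}(z^*)$ holds by (b). By (h), $V(y,z^*)$ holds for all $y\in\overline K$. ∎

We now prove completeness with Lemma A.1. A step has the form $A^+=A\cup\{R(a,z)\}$, with $P(a)\in A$ and $z$ fresh. It changes neither $\mathit{Act}$ nor $\mathit{Err}$, so every atom of $M(A^+)\setminus M(A)$ contains $z$. Let $\nu$ realize $A$ in a model of $T_2$.

- If $A\models\mathit{Err}$, then $M(A)$ contains all target atoms over $\mathit{Dom}$. Put $\nu(z)=\nu(a)$.
- Otherwise, $A$ has no colors. If $Z(z')$ holds in $A$ for some $z'$, then replacing $z$ by $z'$ maps $M(A^+)$ into $M(A)$. Put $\nu(z)=\nu(z')$.
- Otherwise, $z$ is the only element of $Z$ in $A^+$. The new atoms are among $\mathit{Cand}(z)$, $E(u,v)$, $V(u,z)$, $\mathit{Imp}(z,u,v)$, $\mathit{Sel}(u,u,v)$ and $\mathit{Sel}(v,u,v)$, where $u$ and $v$ satisfy $\mathit{Dom}$ in $A^+$. The image under $\nu$ of $\mathit{Dom}$ in $A$ is a finite non-empty clique. Put $\nu(z)=z^*$, with $z^*$ given by Lemma D.2. That lemma and (a) make all new atoms true.

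So $T_2$ is a UCQ-representation. A decidable set separating the two sets of mappings in the theorem would therefore separate the unsatisfiable sentences $\chi$ from the finitely satisfiable ones, which is impossible. ∎
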